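\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Recursive Ensembles of Every Order:\\
Memory, Entropy, and Optimal Rates of Approximation}}
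\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A recursive ensemble of order $m$ forms each predictor from its $m$ predecessors and one new base learner fitted to the current residual. Boosting has order one, the Fibonacci ensembles of \citet{Fokoue2026} have order two, and fully corrective boosting has unbounded order. This paper determines how much accuracy each order can deliver.

Suppose that the convex hull of the base learners has entropy numbers $O(k^{-1/2-\alpha})$, and that each fit attains a fixed fraction $\tau<1$ of the best correlation with the residual. We prove that the optimal worst-case error after $T\ge m$ rounds is
\[
m^{-\alpha}\,T^{-1/2},
\]
up to a constant factor when $m\ge\sqrt T$ and up to a polylogarithmic factor otherwise. The main result is the lower bound. A single dictionary, target and weak learner enforce it, up to logarithms, for all $m$ and $T$ and against all real coefficients, even coefficients chosen with complete knowledge of the problem.

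Consequently no recursion of fixed order improves the exponent of first-order relaxed boosting, however small the polynomial entropy, and the rate of the orthogonal greedy algorithm requires order proportional to $T$. On $n$ training points, order $n$ fits the data exactly in $n$ rounds, whereas order $n/(C\log T)$ can be held to error nearly $T^{-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction and Position in the Literature}
\label{sec:intro}

Gradient boosting \citep{Friedman2001} fits a base learner $h_t$ to the residual of the current predictor $F_t$ and adds a multiple of it to $F_t$. \citet{Fokoue2026} proposed giving this process memory, through the hierarchy of recursions
\[
F_{t+1}=\sum_{k=0}^{m-1}\theta_{t,k}F_{t-k}+\eta_t h_t ,
\]
whose members of order two and three are the Fibonacci and tribonacci ensembles. That paper reports that the second-order recursion reaches a given accuracy in fewer rounds than boosting, and that orthogonalizing against the whole past improves the geometry of approximation. It gives no rate that depends on the order. We answer the question behind the proposal: \emph{what is the smallest error that a recursion of order $m$ can guarantee after $T$ rounds?}

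\subsection{Position of the Present Paper}

Three lines of work bear on this question.

\begin{itemize}
\item \textbf{The two ends of the hierarchy.} For targets in the convex hull of a bounded dictionary, relaxed greedy algorithms have order one and error $O(T^{-1/2})$ \citep{Jones1992,BCDD2008}. The orthogonal greedy algorithm has unbounded order. \citet{SiegelXu2022} showed that its error is $O(T^{-1/2-\alpha})$ when the hull has entropy numbers $O(k^{-1/2-\alpha})$, and that this is sharp. \citet{LiSiegel2024} gave a direct bound by a volume argument, which we reuse. Intermediate methods include gradient pursuits \citep{BlumensathDavies2008} and accelerated boosting \citep{Biau2019,Lu2020}.

\item \textbf{Lower bounds for greedy methods.} One kind of lower bound shows that no combination of $T$ base learners is accurate \citep[e.g.,][]{Jaggi2013}. Such a bound applies to unbounded order as well, so it cannot detect memory. Another kind treats particular rules for the coefficients, such as matching pursuit \citep{KlusowskiSiegel2023} or rapidly decaying steps \citep{Berna2026}, and leaves open whether a better rule exists.

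\item \textbf{Memory in convex optimization.} Following a question of \citet{WoodworthSrebro2019}, \citet{Marsden2022} proved that optimal oracle complexity requires superlinear memory. The closest precedent for our lower bound is \citet{Blanchard2024}, who showed that feasibility problems in dimension $d$ require nearly $\epsilon^{-2}$ separation queries from deterministic algorithms with nearly linear memory. His exponent deteriorates as the memory approaches $d^2$ bits. We borrow his idea of nesting periods, so that progress at one scale forces the work at other scales to be repeated. The models differ in both directions. His algorithms may store arbitrary bits, while ours store linear combinations. His oracle may return any separating vector, while ours must return a nearly best element of a fixed dictionary of small entropy.
\end{itemize}

To our knowledge, the optimal rate under an entropy condition was not previously known for any order between the two ends. Nor was it known whether well-chosen coefficients let some fixed order match the orthogonal greedy algorithm on all such dictionaries.

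\subsection{From Representation to Selection}

Every linear combination of $h_0,\dots,h_{T-1}$ can be assembled by a recursion of order one. The order therefore places no limit on what an ensemble can represent. It limits the residuals that can be formed along the way, and through them the base learners that get selected. A lower bound must show that useful base learners cannot be obtained quickly, however the residuals are steered.

We build a dictionary with several scales. Each useful base learner at a fine scale comes with a small contamination at the next coarser scale. The next useful one is released only after the contamination has been cancelled. The recursion has cancelled similar contaminations before, but it can retain only $m$ vectors from that work, and so it must start again. The costs of the scales multiply, like the digits of a counter.

\subsection{Contributions of the Present Paper}

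\begin{enumerate}
\item We prove that every recursion of order $m$ has worst-case error at least $m^{-\alpha}T^{-1/2}$, up to logarithms. The bound holds for each weak-learning constant $\tau<1$, for base learners of unit norm, and on one instance that serves all $m$ and $T$.

\item We show that a restarted orthogonal greedy algorithm is a recursion of order $m$ that attains this rate, and that it attains the corresponding rate for smooth convex risks. This half is a short adaptation of known arguments.

\item We deduce that order $m=T^{\gamma}$ yields exactly the exponent $\frac12+\gamma\alpha$, and that the rate $T^{-1/2-\alpha}$ is attainable if and only if $m$ is proportional to $T$.

\item We show that on a finite sample, without an entropy condition, the worst-case value of memory is negligible until the order comes within a logarithmic factor of the sample size.
\end{enumerate}

\subsection{Organization of the Paper}

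Section~\ref{sec:setting} defines the model and Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:theory} states the main theorem and the construction behind it. Section~\ref{sec:finite} treats finite samples, and Section~\ref{sec:coda} discusses what remains open. Complete proofs are in the appendices.

\section{Recursive Ensembles over a Dictionary}
\label{sec:setting}

\subsection{Problem Setup and Notation}

Let $\cH$ be a real Hilbert space, for example $L^2(P_X)$ or $\R^n$ with the empirical inner product. A \emph{dictionary} of base learners is a nonempty subset $\cD=-\cD$ of the unit ball. We write
\[
K=\overline{\conv}\,\cD,\qquad \sigma(q)=\sup_{g\in\cD}\ip{q}{g}=\sup_{g\in K}\ip{q}{g}.
\]
Let $\cN(K,\rho)$ be the least number of closed balls of radius $\rho$ that cover $K$. Logarithms are to base $2$, and $P_U$ is the orthogonal projection onto $U$.

The ensemble is trained on a risk $R:\cH\to\R$, and its residual is $r_t=-\nabla R(F_t)$. In \emph{least squares with target $f$} we have $R(F)=\frac12\|f-F\|^2$ and $r_t=f-F_t$. We use three assumptions.

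\begin{enumerate}
\item[(A1)] \textbf{Entropy.} With $\alpha>0$ and $s=\frac12+\alpha$, we have $\log\cN(K,\rho)\le(A/\rho)^{1/s}$ for all $\rho>0$.
\item[(A2)] \textbf{Weak learning.} Each $h_t\in\cD$ satisfies $\ip{r_t}{h_t}\ge\tau\,\sigma(r_t)$.
\item[(A3)] \textbf{Smooth risk.} $R$ is convex, $\nabla R$ is $L$-Lipschitz, and $R$ attains its minimum on every finite-dimensional subspace.
\end{enumerate}

Under (A1), $K$ is covered by $2^k$ balls of radius $Ak^{-1/2-\alpha}$. The condition holds with $\alpha=1/v$ when $\cN(\cD,\rho)=O(\rho^{-v})$ \citep{BallPajor1990}, as for bounded trees of fixed depth. It holds with $\alpha=3/(2d)$ for ReLU units on a ball of $\R^d$ \citep{SiegelXu2024}. Condition (A2) is the selection rule of weak greedy algorithms \citep{Temlyakov2000}. A \emph{$\tau$-weak learner} is any rule that maps $(r_0,\dots,r_t)$ to an $h_t$ satisfying (A2).

\subsection{The Recursive Update of Order $m$}

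\begin{definition}[Recursive ensemble]
A \emph{recursion of order $m$} is a sequence with $F_t=0$ for $t\le0$ and
\begin{equation}\label{eq:rec}
F_{t+1}=\sum_{k=0}^{m-1}\theta_{t,k}F_{t-k}+\eta_th_t,\qquad t\ge0,
\end{equation}
where $h_t$ is supplied by the weak learner and $\theta_{t,k},\eta_t$ are arbitrary real numbers.
\end{definition}

The coefficients may be unbounded, random or data-dependent. They may also be optimized in advance against the learner.

\subsection{Special Cases}

\paragraph{Fixed order.} Gradient boosting with any step sizes, relaxed greedy algorithms and the Frank--Wolfe method have order one. Fibonacci boosting, $F_{t+1}=F_t+F_{t-1}+\eta_th_t$, and heavy-ball boosting have order two.

\paragraph{Unbounded order.} The orthogonal greedy algorithm and the orthogonalized ensemble of \citet[Algorithm~3]{Fokoue2026} use all earlier iterates. Over $T$ rounds they have order $T$.

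\begin{remark}
We impose no spectral condition on the coefficients. If the $\theta_{t,k}$ are constant in $t$, their companion matrix has spectral radius below one, and $\eta_t\to0$, then $F_t$ is the convolution of a summable sequence with a null sequence. Hence $F_t\to0$ whatever the data. This is the regime of Theorem~4.1 in \citet{Fokoue2026}, which we do not use.
\end{remark}

\subsection{State-Space Representation}

For the lower bound, the relevant state of the recursion is the subspace it remembers.

\begin{definition}[Register process]
An \emph{$m$-register process} for the target $f$ consists of subspaces $V_t$, queries $q_t$ and answers $h_t$ such that
\[
V_0=\{0\},\qquad \dim V_t\le m,\qquad q_t\in\R f+V_t,\qquad V_{t+1}\subseteq V_t+\R h_t .
\]
We also allow \emph{idle} rounds, in which there is no query and $V_{t+1}\subseteq V_t$.
\end{definition}

A least-squares recursion of order at most $m$ is an $m$-register process, with $q_t=f-F_t$ and $V_t=\spn\{F_t,\dots,F_{t-m+1}\}$. Here $V_t$ is a function of the residuals seen so far, because $F_u=f-r_u$. Register processes also cover methods with extrapolated or error-corrected residuals, such as that of \citet{Lu2020} for least squares.

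\section{An Algorithm of Order $m$}
\label{sec:algorithm}

The algorithm is fully corrective within blocks of $m$ rounds. At the end of a block it keeps only the current predictor.

\begin{algorithm}[H]
\caption{Restarted Orthogonal Ensemble}
\label{alg:restart}
\begin{algorithmic}[1]
\STATE \textbf{Input:} risk $R$, weak learner, order $m$, number of rounds $T$
\STATE Set $F_0=0$
\FOR{$t=0,1,\dots,T-1$}
\STATE Obtain $h_t$ from the weak learner at $r_t=-\nabla R(F_t)$
\STATE Set $t_0=m\lfloor t/m\rfloor$ and $Z_t=\spn\{F_{t_0},\dots,F_t\}$
\STATE Let $F_{t+1}$ minimize $R$ over $Z_t+\R h_t$
\ENDFOR
\STATE \textbf{Output:} $F_T$
\end{algorithmic}
\end{algorithm}

Since $t-t_0\le m-1$, this is a recursion of order $m$. It needs no knowledge of $\alpha$, $A$ or $\tau$.

\section{Convergence Theory for Recursive Ensembles of Order $m$}
\label{sec:theory}

\begin{theorem}[Optimal rate at every order]
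\label{thm:main}
Let $\alpha>0$ and $\tau\in(0,1)$. There are positive constants $A_0,c,C$, depending only on $\alpha$ and $\tau$, such that the following hold.
\begin{enumerate}
\item[(i)] (\textbf{Upper bound}) Under (A1)--(A3), for all $1\le m\le T$, $B>0$ and $g\in BK$, Algorithm~\ref{alg:restart} satisfies
\[
R(F_T)-R(g)\le\frac{69\,LA^2B^2}{\tau^2\,m^{2\alpha}\,T}.
\]
In least squares with $f\in K$, this gives $\|f-F_T\|\le12A\tau^{-1}m^{-\alpha}T^{-1/2}$.

\item[(ii)] (\textbf{Lower bound}) For all $1\le m\le T$ there are a dictionary of unit vectors satisfying (A1) with $A=A_0$, a target $f\in K$ and a $\tau$-weak learner, such that every least-squares recursion of order $m$ satisfies
\[
\|f-F_T\|\ge\frac{c\;m^{-\alpha}\,T^{-1/2}}{\log^{C}(2+T/m^2)} .
\]

\item[(iii)] (\textbf{One instance for all orders and times}) There are a single dictionary of unit vectors satisfying (A1) with $A=A_0$, a single target $f\in K$ and a single $\tau$-weak learner, such that for every $m\ge1$ every least-squares recursion of order $m$ satisfies
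\[
\|f-F_T\|\ge\frac{c\;m^{-\alpha}\,T^{-1/2}}{\log^{C}(2T)}\qquad\text{for all }T\ge m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (i), a volume comparison shows that each block raises the reciprocal of the excess risk by a multiple of $m^{1+2\alpha}$. For (ii), Proposition~\ref{prop:counter} below gives the rate $m^{-\alpha}T^{-1/2}$ at the cost of a constant factor per scale. Condition (A1) allows the scales to grow doubly exponentially in size, so only about $\log\log(T/m^2)$ of them are needed. For (iii), we take a weighted orthogonal sum of these instances. Appendix~\ref{app:main} has the full proof.
\end{proof}

Let $\mathcal E(m,T)$ be the supremum of $\inf\|f-F_T\|$ over all dictionaries satisfying (A1) with $A=A_0$, all $f\in K$ and all $\tau$-weak learners, where the infimum is over least-squares recursions of order $m$.

\begin{corollary}[The memory hierarchy]
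\label{cor:hierarchy}
Let $1\le m(T)\le T$.
\begin{enumerate}
\item[(a)] If $m(T)=T^{\gamma+o(1)}$, then $\mathcal E(m(T),T)=T^{-1/2-\gamma\alpha+o(1)}$. In particular every fixed order has exponent $\frac12$.
\item[(b)] $\mathcal E(m(T),T)=O(T^{-1/2-\alpha})$ if and only if $T/m(T)$ is bounded.
\end{enumerate}
\end{corollary}

\subsection{The Multiscale Dictionary}
\label{sec:construction}

Put $\eps=1/\lceil5/(1-\tau)\rceil$, so that $\tau\le1-5\eps$. Fix integers $m,p\ge1$ and $k_1,\dots,k_p\ge2$, and a number $\delta_0\in(0,1]$. Define
\begin{equation}\label{eq:scales}
k_0=10m,\qquad \delta_j=\frac{\eps\,\delta_{j-1}}{2\sqrt{k_{j-1}}}\quad(1\le j\le p),\qquad Q=k_1\cdots k_p .
\end{equation}
The space is the orthogonal sum of \emph{levels} $E_0,\dots,E_p$, and each level carries a convex body $K_j$. Write $B_1^d$ and $B_2^d$ for the $\ell_1$ and Euclidean unit balls of $\R^d$.

\begin{itemize}
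\item For $j\in\{0,p\}$, let $E_j=\R^{k_j}$ and $K_j=\delta_jB_1^{k_j}$.
\item For $0<j<p$, let $d_j=17mk_j^2\eps^{-8}$, $E_j=\R^{d_j}\oplus\R^{d_j}$ and
\[
K_j=\delta_j\conv\Big(\big(B_1^{d_j}\times\{0\}\big)\;\cup\;\frac{\eps}{\sqrt{k_j}}\,B_2^{2d_j}\Big).
\]
\end{itemize}

Let $K^\circ=\conv(K_0\cup\dots\cup K_p)$ and $f^\circ=(\delta_p/k_p)(1,\dots,1)\in K_p$. For now the dictionary is $K^\circ$ itself. Lemma~\ref{lem:unit} turns it into a dictionary of unit vectors.

\begin{proposition}[The costs of the levels multiply]
\label{prop:counter}
There is a deterministic rule that, given the pairs $(q_u,V_u)$ for $u\le t$, returns $h_t\in K^\circ$ with $\ip{q_t}{h_t}\ge\tau\sigma(q_t)$, and under which every $m$-register process for $f^\circ$ satisfies
\[
\dist(f^\circ,V_t)\ge\frac{\delta_0\,(\eps/2)^p}{\sqrt{40\,mQ}}\qquad\text{for all }t\le\frac{mQ}{4}.
\]
\end{proposition}

The Euclidean balls in the middle levels have a specific purpose. A subspace of small dimension can contain a good query for every vertex of a large $\ell_1$ ball, so a few registers could otherwise act as an index of the whole level. With the ball present, any remembered subspace lies in a moderately larger one in which every query has a nearly optimal answer (Lemma~\ref{lem:shield}). The learner can then answer such queries without revealing anything else.

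\section{Consequences for Finite Samples}
\label{sec:finite}

On $n$ training points, least-squares boosting takes place in $\R^n$ with the empirical norm, and $\|f-F_T\|$ is the root mean squared training error. Every target in $K$ is then a combination of $n$ base learners, so sparsity arguments give nothing once $T\ge n$. The next theorem applies to horizons far beyond $n$.

\begin{theorem}[Memory on $n$ training points]
\label{thm:finite}
Let $\tau\in(0,1)$ and $\zeta>0$, and consider least squares in $\R^n$ with a dictionary of unit vectors, a target $f\in K$ and a $\tau$-weak learner.
\begin{enumerate}
\item[(i)] (\textbf{Order one}) Algorithm~\ref{alg:restart} with $m=1$ always gives $\|f-F_T\|\le2\tau^{-1}T^{-1/2}$.
\item[(ii)] (\textbf{Order $n$}) Algorithm~\ref{alg:restart} with $m=n$ always gives $F_n=f$.
\item[(iii)] (\textbf{Intermediate orders}) There are $c,C>0$, depending only on $\tau$ and $\zeta$, with the following property. If $m\le T$ and $n\ge Cm\log(2T/m)$, then there is an instance on which every recursion of order $m$ has
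\[
\|f-F_T\|\ge c\,T^{-1/2}(m/T)^{\zeta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Parts (i) and (ii) are standard and follow from the one-step estimate for Algorithm~\ref{alg:restart}. For (iii), take all $k_j$ in Proposition~\ref{prop:counter} equal to a large constant. Each level then has dimension $O(m)$, and there are $O(\log(2T/m))$ levels. See Appendix~\ref{app:finite}.
\end{proof}

For instance, take $T=n^{10}$. A recursion whose order is a small multiple of $n/\log n$ can be kept at error $cT^{-0.51}$ for all $T$ rounds, although order $n$ finishes in $n$ rounds. If the input distribution is uniform on the $n$ points and the labels are noiseless, the same bounds hold for the population error.

\section{Coda: What Memory Buys}
\label{sec:coda}

The optimal error factors as
\[
m^{-1/2-\alpha}\cdot(T/m)^{-1/2}.
\]
The first factor is the accuracy of $m$ fully corrective rounds. The second is the Monte Carlo gain from combining $T/m$ such blocks. In the worst case, therefore, a recursion exploits the regularity of its base learners only at the resolution it can remember. Momentum, Fibonacci weights and step-size schedules cannot improve on this by more than logarithms. Of the two ideas in \citet{Fokoue2026}, a short recursion and orthogonalization against the whole past, only the second uses enough memory to change the worst-case exponent.

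Three questions remain open. First, we do not know whether the logarithmic factor for $m\ll\sqrt T$ is necessary. Second, the lower bound uses the freedom that (A2) leaves to a history-dependent learner. It holds for every $\tau<1$, but it does not cover exact selection, $\tau=1$. Third, the bound is a worst case over dictionaries of given entropy. Particular dictionaries, such as trees or ReLU units, may admit faster recursions of low order, and Theorem~\ref{thm:main} shows that a proof of this for weak learners must use more than their entropy.

\appendix

\section{Complete Proofs of the Upper and Lower Bounds}

The proofs use the lemmas of Appendices~\ref{app:lemmas} and~\ref{app:entropy}, which do not depend on this appendix.

\subsection{Proof of Proposition~\ref{prop:counter}}

Write $q^j=P_{E_j}q$ and $\sigma_j(q)=\max_{g\in K_j}\ip qg$, so that $\sigma=\max_j\sigma_j$. The \emph{coordinate vectors} of level $j$ are the standard basis vectors of $E_j$ if $j\in\{0,p\}$, and those of the first summand of $E_j$ otherwise. Each coordinate vector $v$ satisfies $\pm\delta_jv\in K_j$.

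\begin{definition}[Shield]
\label{def:shield}
A \emph{shield} at level $j\ge1$ is a subspace $W\subseteq E_j$ together with a set $J$ of $k_j$ coordinate vectors, such that the following hold whenever $q=w+y$ with $w\in W$ and $y\in\spn J$.
\begin{enumerate}
\item[(S1)] $\delta_j|\ip wv|\le\eps\,\sigma_j(q)$ for all $v\in J$.
\item[(S2)] Either $\sigma_j(q)=\delta_j|\ip qv|$ for some $v\in J$, or some $h\in W\cap K_j$ has $\ip qh\ge(1-2\eps)\sigma_j(q)$.
\end{enumerate}
\end{definition}

At level $p$, the subspace $\{0\}$ together with all coordinate vectors is a shield. At a level $0<j<p$, every subspace of dimension at most $m$ lies in the subspace of some shield, by Lemma~\ref{lem:shield}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We describe the state of the learner and its rule, and then analyze them. All unspecified choices are made in a fixed deterministic way.

\paragraph{Step 1: The state.}
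At level $0$ the learner stores a subspace $U_0\subseteq E_0$ of dimension at most $m$, a sign vector $\xi$ given by Lemma~\ref{lem:signs} for $U_0$, and a set $S$ of coordinate vectors.

At each level $1\le j\le p$ it stores a shield $(W_j,J_j)$ with $J_j=\{v_{j,1},\dots,v_{j,k_j}\}$, and a digit $z_j\in\{1,\dots,k_j\}$. We call $v_{j,i}$ \emph{open} if $i<z_j$, \emph{active} if $i=z_j$, and \emph{closed} if $i>z_j$. The shield at level $p$ never changes and has $W_p=\{0\}$.

The state determines the vectors
\[
x_0=\frac{\delta_0}{k_0}\,\xi,\qquad
x_j=\frac{\delta_j}{k_j}\sum_{v\in J_j}v,\qquad
a_j=\delta_jv_{j,z_j}+\eps x_{j-1}\qquad(1\le j\le p),
\]
and the subspace
\[
Y=U_0+\spn S+\sum_{j=1}^p\Big(W_j+\spn\{v_{j,i}:i<z_j\}+\R a_j\Big).
\]
Note that $x_j\in K_j$, that $x_p=f^\circ$, and that $\pm a_j/(1+\eps)\in Y\cap K^\circ$.

To \emph{reset} level $0$ at time $t$ means to set $U_0=P_{E_0}V_t$, choose $\xi$ for it, and set $S=\emptyset$. To reset a level $0<\ell<p$ means to choose a shield with $W_\ell\supseteq P_{E_\ell}V_t$ and set $z_\ell=1$. Initially $z_p=1$ and all lower levels are reset.

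\paragraph{Step 2: The rule.}
Step~4 shows that $V_t\subseteq Y$ throughout every $m$-register process. So that the rule is always defined, let it return an exact maximizer and keep its state if this inclusion fails. Now assume $V_t\subseteq Y$, and put $q=q_t$ and $M=\sigma(q)$. The learner makes the first of the following moves that applies.
\begin{itemize}
\item \emph{Stall.} If some $h\in Y\cap K^\circ$ has $\ip qh\ge\tau M$, return it and keep the state.
\item \emph{Tick.} If $\sigma_0(q)=M$, return a maximizing vertex $\pm\delta_0v$ of $K_0$ and add $v$ to $S$.
\item \emph{Carry.} Choose $j\ge1$ with $\sigma_j(q)=M$. Increase $z_j$ by one and reset all levels below $j$. Return $\pm a_j/(1+\eps)$, computed in the new state, with the sign that makes its inner product with $q$ nonnegative.
\end{itemize}
Stalls and ticks clearly give valid answers. In an idle round the state is kept.

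\paragraph{Step 3: Analysis of a carry.}
Suppose that a carry is called for at level $j$. We claim that its answer is valid and that, before the move,
\begin{equation}\label{eq:carry}
z_j<k_j,\qquad z_\ell=k_\ell\ \text{ for }1\le\ell<j,\qquad |S|>m .
\end{equation}
No stall is possible, so $M>0$. Since $q\in\R x_p+Y$, we can fix a representation of $q$ in which $x_p$ has coefficient $\lambda_p$ and each $a_\ell$ has coefficient $\lambda_{\ell-1}/\eps$. Projecting onto the levels gives
\begin{align}
q^0&=u+y_0+\lambda_0x_0, \label{eq:q0}\\
q^\ell&=w_\ell+y_\ell+\frac{\lambda_{\ell-1}\delta_\ell}{\eps}\,v_{\ell,z_\ell}+\lambda_\ell x_\ell\qquad(1\le\ell\le p). \label{eq:ql}
\end{align}
Here $u\in U_0$, $y_0\in\spn S$, $w_\ell\in W_\ell$, and $y_\ell$ is a combination of open vectors. Put $\mu_\ell=|\lambda_\ell|\delta_\ell^2/k_\ell$ for $0\le\ell\le p$.

By (S1), $\delta_\ell|\ip{w_\ell}{v}|\le\eps M$ for every $v\in J_\ell$. Hence \eqref{eq:ql} gives
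\begin{equation}\label{eq:closed}
\big|\,\delta_\ell|\ip qv|-\mu_\ell\,\big|\le\eps M\qquad\text{for every closed }v\in J_\ell .
\end{equation}
Because no stall is possible, $|\ip q{a_\ell}|<\tau(1+\eps)M$. Also $|\ip q{x_{\ell-1}}|\le M$ and $\tau\le1-5\eps$. So at every level $\ell\ge1$ the active vector satisfies
\begin{equation}\label{eq:active}
\delta_\ell|\ip q{v_{\ell,z_\ell}}|\le\tau(1+\eps)M+\eps M\le(1-3\eps)M .
\end{equation}
Taking the inner product of \eqref{eq:ql} with $\delta_\ell v_{\ell,z_\ell}$, we obtain
\[
\frac{|\lambda_{\ell-1}|\delta_\ell^2}{\eps}\ \ge\ \mu_\ell-\eps M-(1-3\eps)M .
\]
By \eqref{eq:scales}, $\mu_{\ell-1}=4|\lambda_{\ell-1}|\delta_\ell^2/\eps^2$. Therefore
\begin{equation}\label{eq:chain}
\mu_\ell\ge(1-\eps)M\quad\Longrightarrow\quad\mu_{\ell-1}\ge4M .
\end{equation}

Now apply (S2) at level $j$. Its second alternative would allow a stall, so $M=\delta_j|\ip qv|$ for some $v\in J_j$. This $v$ is not open, since $\pm\delta_jv$ would then allow a stall. It is not active, by \eqref{eq:active}. So it is closed. Thus $z_j<k_j$, and $\mu_j\ge(1-\eps)M$ by \eqref{eq:closed}.

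By \eqref{eq:chain} and induction, $\mu_\ell\ge4M$ for all $\ell<j$. If a level $1\le\ell<j$ had a closed vector, then \eqref{eq:closed} would give $\sigma_\ell(q)\ge(4-\eps)M>M$. If $|S|\le m$, then \eqref{eq:q0} and Lemma~\ref{lem:signs} would give $\sigma_0(q)=\delta_0\|q^0\|_\infty\ge\mu_0>M$. Both are impossible, which proves \eqref{eq:carry}.

The new active vector $v'$ at level $j$ was closed before the move, so $\delta_j|\ip q{v'}|\ge(1-2\eps)M$ by \eqref{eq:closed}. The new $x_{j-1}$ lies in $K^\circ$. The answer therefore has inner product at least
\[
\frac{(1-2\eps)M-\eps M}{1+\eps}\ge(1-4\eps)M\ge\tau M
\]
with $q$, and it is valid.

\paragraph{Step 4: The inclusion $V_t\subseteq Y$.}
This holds at $t=0$ and is preserved by idle rounds. In any other round, let $Y'$ be the subspace after the move. It suffices to show that $V_t+\R h_t\subseteq Y'$. For a stall or a tick, $Y\subseteq Y'$ and $h_t\in Y'$.

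For a carry at level $j$, again $h_t\in Y'$. Let $g\in V_t$. For $\ell<j$, the component $g^\ell$ lies in $Y'$ by the definition of a reset. The remainder $\sum_{\ell\ge j}g^\ell$ lies in the projection of $Y$ onto $E_j\oplus\dots\oplus E_p$. That projection is spanned by
\begin{itemize}
\item the subspaces $W_\ell$ and the open vectors of the levels $\ell\ge j$, which remain in $Y'$;
\item the vectors $a_\ell$ with $\ell>j$, which are unchanged;
\item the old active vector of level $j$, which is now open.
\end{itemize}
Hence $g\in Y'$.

\paragraph{Step 5: Counting.}
Consider
\[
\Phi=\min\{|S|,m\}+m\sum_{j=1}^p(z_j-1)\,k_1\cdots k_{j-1}.
\]
Initially $\Phi=0$. A tick raises $\Phi$ by at most one, and stalls and idle rounds leave it unchanged. Before a carry at level $j$, by \eqref{eq:carry}, the levels below $j$ contribute
\[
m+m\sum_{\ell=1}^{j-1}(k_\ell-1)k_1\cdots k_{\ell-1}=m\,k_1\cdots k_{j-1}.
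\]
The resets remove this amount and the increase of $z_j$ restores it. So a carry also leaves $\Phi$ unchanged, and $\Phi\le t$ after $t$ rounds.

If $t\le mQ/4$, it follows that $z_p\le1+k_p/4\le3k_p/4$. At least $k_p/4$ vectors of level $p$ are therefore closed. Since $W_p=\{0\}$, they are orthogonal to $Y$ and hence to $V_t$. Each has inner product $\delta_p/k_p$ with $f^\circ$. Thus
\[
\dist(f^\circ,V_t)\ge\frac{\delta_p}{2\sqrt{k_p}}=\frac{\delta_0(\eps/2)^p}{\sqrt{40\,mQ}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We prove the three parts in turn. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $\alpha$ and $\tau$.

\paragraph{Part (i): Upper bound.}
Put $\Delta_t=R(F_t)-R(g)$. This sequence is nonincreasing, and we may assume $\Delta_T>0$. The iterate $F_t$ minimizes $R$ over a subspace containing $Z_t$, so $r_t\perp Z_t$. By convexity and (A2),
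\[
\Delta_t\le\ip{r_t}{g-F_t}=\ip{r_t}{g}\le B\sigma(r_t)\le\frac B\tau\ip{r_t}{h_t}.
\]
In particular $b_t=\dist(h_t,Z_t)$ is positive for $t<T$. A line search from $F_t$ along $h_t-P_{Z_t}h_t$ and the smoothness of $R$ give
\[
\Delta_{t+1}\le\Delta_t-\frac{\ip{r_t}{h_t}^2}{2Lb_t^2}\le\Delta_t-\frac{\tau^2\Delta_t^2}{2LB^2b_t^2},
\]
and hence
\begin{equation}\label{eq:onestep}
\frac1{\Delta_{t+1}}\ge\frac1{\Delta_t}+\frac{\tau^2}{2LB^2b_t^2}.
\end{equation}
The decrease is strict, so $F_{t+1}\notin Z_t$ and $h_t\in Z_t+\R F_{t+1}$. Within a block starting at $t_0$, it follows that $Z_t\supseteq\spn\{h_{t_0},\dots,h_{t-1}\}$. The base learners of a block are therefore linearly independent, and their Gram--Schmidt lengths are at least the numbers $b_t$.

We now use the volume argument of \citet{LiSiegel2024}. Over a complete block, $\conv\{\pm h_t\}$ has $m$-dimensional volume at least $2^m\prod_tb_t/m!$. By (A1) it is covered by $2^m$ balls of radius $\rho=Am^{-s}$, whose centers we may project onto its span. Since $m!\le m^m$ and $B_2^m$ has volume at most $(2\pi e/m)^{m/2}$, we get $(\prod_tb_t)^{2/m}\le2\pi e\,m\rho^2$. The inequality of arithmetic and geometric means gives $\sum_tb_t^{-2}\ge(2\pi e\rho^2)^{-1}$.

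Summing \eqref{eq:onestep} over the $\lfloor T/m\rfloor\ge T/(2m)$ complete blocks yields
\[
\Delta_T\le\frac{8\pi e\,LB^2m\rho^2}{\tau^2T}\le\frac{69\,LA^2B^2}{\tau^2m^{2\alpha}T}.
\]
For least squares take $g=f$ and $L=B=1$, and use $\sqrt{138}<12$.

\paragraph{Part (ii): Lower bound.}
We use the construction of Section~\ref{sec:construction} with $\delta_0=m^{-\alpha}$.

If $T\le m^2$, take $p=1$ and $k_1=\lceil4T/m\rceil$. If $T>m^2$, put $u=\lceil\log(T/m^2)\rceil$ and $\beta=1/(8s)$, and define
\[
u_0=0,\qquad u_j=\min\big\{u_{j-1}+1+\lfloor\beta u_{j-1}\rfloor,\ u\big\}.
\]
Let $p-1$ be the first index with $u_{p-1}=u$. Take $k_j=2^{u_j-u_{j-1}}$ for $0<j<p$, and $k_p=4m$. Since $u_j\ge(1+\beta)^{j-1}$ for $1\le j\le p-2$, we have $p\le3+\log u/\log(1+\beta)$.

In both cases $2\le k_p\le4m$ and $T\le mQ/4\le2T$. Also $(\eps/2)^p\gtrsim\log^{-C_1}(2+T/m^2)$ with $C_1=\log(2/\eps)/\log(1+\beta)$. Proposition~\ref{prop:counter} gives
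\begin{equation}\label{eq:lower}
\dist(f^\circ,V_t)\gtrsim m^{-\alpha}T^{-1/2}\log^{-C_1}(2+T/m^2)\qquad(t\le T).
\end{equation}

It remains to bound the entropy. Let $\Lambda$ be the functional of Appendix~\ref{app:entropy}, so that (A1) reads $\Lambda(K)\le A$. By Lemma~\ref{lem:balls} and $\delta_p\le m^{-s}$,
\[
\Lambda(K_0)\lesssim m^{-\alpha}(10m)^\alpha\lesssim1,\qquad\Lambda(K_p)\lesssim m^{-s}(4m)^\alpha\lesssim1 .
\]
For $0<j<p$, the body $K_j$ lies in a ball of radius $\delta_j\le m^{-s}2^{-u_{j-1}/2}$ and dimension $2d_j\lesssim m\,2^{2\beta u_{j-1}}$. Hence
\[
\Lambda(K_j)\lesssim\delta_j(2d_j)^s\lesssim2^{-u_{j-1}/4}\le2^{-(j-1)/4}.
\]
As $K^\circ\subseteq K_0+\dots+K_p$, Lemma~\ref{lem:sums} gives $\Lambda(K^\circ)\lesssim1$, uniformly in $m$ and $T$.

For a recursion, $(q_t,V_t)$ is a function of the residuals. The rule of Proposition~\ref{prop:counter} is therefore a $\tau$-weak learner, and $F_T\in V_T$. Lemma~\ref{lem:unit} completes the proof.

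\paragraph{Part (iii): One instance.}
For integers $0\le a\le b$, let $(K^{a,b},f^{a,b})$ be the pair $(K^\circ,f^\circ)$ of Part~(ii) for $(m,T)=(2^a,2^b)$. Place these pairs in mutually orthogonal subspaces $\cH^{a,b}$. With $\omega_b=(b+1)^{-3(1+s)}$, define
\[
\cD^\circ=\bigcup_{a\le b}\omega_bK^{a,b},\qquad f=\sum_{a\le b}\frac{\omega_b\,f^{a,b}}{2(b+1)^3}.
\]
We have $\sum_{a\le b}(b+1)^{-3}=\pi^2/6<2$. Hence $f\in\overline{\conv}\,\cD^\circ$, and $\Lambda(\overline{\conv}\,\cD^\circ)\lesssim1$ by Lemma~\ref{lem:sums}.

The learner keeps one copy of the rule of Proposition~\ref{prop:counter} for each pair $(a,b)$. Given $r_t$, it selects a pair for which $\omega_bK^{a,b}$ attains $\sigma(r_t)$. Such a pair exists because $\omega_b\to0$. It passes to that copy the projections onto $\cH^{a,b}$ of $r_t$ and of $\spn\{F_t,\dots,F_{t-2^a+1}\}$, and returns $\omega_b$ times the answer. This is a $\tau$-weak learner, and it does not depend on $m$ or $T$.

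Given a recursion of order $m$ and a time $T\ge m$, take $a=\lceil\log m\rceil$ and $b=\lceil\log T\rceil$. The projection of the recursion onto $\cH^{a,b}$ is a $2^a$-register process for $f^{a,b}$. Rounds in which another pair is selected are idle for it, because the answer projects to zero. By \eqref{eq:lower},
\[
\|f-F_T\|\gtrsim\frac{\omega_b}{(b+1)^3}\,2^{-a\alpha}\,2^{-b/2}\,(b+2)^{-C_1}\gtrsim m^{-\alpha}T^{-1/2}\log^{-C}(2T),
\]
with $C=C_1+6+3s$. Lemma~\ref{lem:unit} again gives unit vectors. Finally, let $A_0$ be the larger of the entropy constants obtained in Parts~(ii) and~(iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hierarchy}}

\begin{proof}
Part (a) and the sufficiency in (b) follow by substitution in Theorem~\ref{thm:main}(i) and (ii). Conversely, if $\mathcal E(m,T)=O(T^{-1/2-\alpha})$, then Theorem~\ref{thm:main}(ii) gives $(T/m)^\alpha=O(\log^C(2+T/m))$. This forces $T/m$ to be bounded.
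\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

\begin{proof}
The derivation of \eqref{eq:onestep} does not use (A1). With $g=f$, $L=B=1$ and $b_t\le1$, it gives $\Delta_T\le2/(\tau^2T)$, which is (i).

For (ii), suppose $\Delta_n>0$. As shown after \eqref{eq:onestep}, the vectors $h_0,\dots,h_{n-1}$ are then linearly independent and lie in $Z_{n-1}+\R h_{n-1}$. This space is all of $\R^n$, so $F_n=f$, a contradiction.

For (iii), take $\delta_0=1$ and $k_1=\dots=k_p=k=\lceil(2/\eps)^{1/\zeta}\rceil$, where $p$ is the least integer with $k^p\ge4T/m$. Then $4T/m\le Q\le4kT/m$ and $(\eps/2)^p\ge Q^{-\zeta}$. Proposition~\ref{prop:counter} and Lemma~\ref{lem:unit} give
\[
\|f-F_T\|\ge\frac{\sqrt{1-\tau^2}}{\sqrt{160\,kT}}\Big(\frac{m}{4kT}\Big)^{\zeta}.
\]
The instance has dimension at most $1+10m+34\eps^{-8}k^2mp$, and $p\le3\log(2T/m)$. For a suitable $C$ it therefore embeds isometrically in $\R^n$.
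\end{proof}

\section{Auxiliary Lemmas}
\label{app:lemmas}

\begin{lemma}[Existence of Shields]
\label{lem:shield}
Let $0<j<p$, and let $U\subseteq E_j$ be a subspace of dimension at most $m$. Then there is a shield $(W,J)$ at level $j$ with $U\subseteq W$.
\end{lemma}

\begin{proof}
By homogeneity take $\delta_j=1$. Write $k=k_j$, $d=d_j$ and $\nu=\eps/\sqrt k$. Let $e_1,\dots,e_d$ be the coordinate vectors and $q_i=\ip q{e_i}$. Then
\[
\sigma_j(q)=\max\Big\{\max_i|q_i|,\ \nu\|q\|\Big\}.
\]

\emph{Construction.} Put $\vartheta=\eps^2\nu^2/4$ and $I=\{i:\|P_Ue_i\|>\vartheta\}$. Since $\sum_i\|P_Ue_i\|^2\le m$,
\[
|I|\le m/\vartheta^2=16mk^2\eps^{-8}\le d-\max\{m,k\}.
\]
We can therefore choose orthonormal vectors $(n_i)_{i\in I}$ in the second summand of $E_j$, all orthogonal to $U$. We can also choose a set $J$ of $k$ vectors $e_i$ with $i\notin I$. Define
\[
g_i=e_i+\eps\nu\,n_i\quad(i\in I),\qquad W=U+\spn\{g_i:i\in I\}.
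\]
Then $\pm g_i/(1+\eps)\in W\cap K_j$. Write $P_J$ for the projection onto $\spn J$.

\emph{Proof of (S1).} Let $w=u+\sum_{i\in I}c_ig_i$ with $u\in U$. We have $\ip w{n_i}=\eps\nu c_i$, so $\|c\|_2\le\|w\|/(\eps\nu)$. The vector $u+\sum_ic_ie_i$ is the projection of $w$ onto the orthogonal complement of the $n_i$. Hence $\|u\|\le\|w\|+\|c\|_2\le2\|w\|/(\eps\nu)$. For $i\notin I$ this gives
\[
|w_i|=|\ip u{P_Ue_i}|\le\vartheta\|u\|\le\tfrac12\eps\nu\|w\| .
\]
In particular $\|P_Jw\|\le\frac12\eps^2\|w\|$. If $q=w+y$ with $y\in\spn J$, then $\|q\|\ge\|w-P_Jw\|\ge\frac12\|w\|$. Therefore
\begin{equation}\label{eq:small}
|w_i|\le\eps\nu\|q\|\le\eps\,\sigma_j(q)\qquad(i\notin I),
\end{equation}
which contains (S1).

\emph{Proof of (S2).} Suppose that the first alternative fails, so that $q\ne0$. There are two cases.

Suppose $\sigma_j(q)=|q_i|$ for some $i$. Then $e_i\notin J$, so $q_i=w_i$, and \eqref{eq:small} forces $i\in I$. Since $\nu|\ip q{n_i}|\le\sigma_j(q)$, one of the vectors $h=\pm g_i/(1+\eps)$ satisfies
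\[
\ip qh\ge\frac{1-\eps}{1+\eps}\,\sigma_j(q)\ge(1-2\eps)\sigma_j(q).
\]

Otherwise $\sigma_j(q)=\nu\|q\|$. Then $\|P_Jq\|\le\sqrt k\,\nu\|q\|=\eps\|q\|$, and $\|P_Jw\|\le\eps^2\|q\|$ by \eqref{eq:small}. So
\[
\dist(q,W)\le\|y\|=\|P_Jq-P_Jw\|\le2\eps\|q\|.
\]
The vector $h=\nu P_Wq/\|P_Wq\|$ lies in $W\cap K_j$, and $\ip qh=\nu\|P_Wq\|\ge(1-2\eps)\sigma_j(q)$.
\end{proof}

\begin{lemma}[A Sign Vector That Is Slow to Cancel]
\label{lem:signs}
Let $U\subseteq\R^{10m}$ be a subspace of dimension at most $m$. There is $\xi\in\{\pm1\}^{10m}$ such that $\|\lambda\xi+u+y\|_\infty\ge|\lambda|$ for all $\lambda\in\R$, all $u\in U$, and all $y$ with at most $m$ nonzero entries.
\end{lemma}

\begin{proof}
Assign to $u\in U$ the sign vector that equals $+1$ exactly where $u_i<0$. The sets $\{i:u_i<0\}$ form a class of VC dimension at most $m$ \citep{Dudley1978}. By the lemma of \citet{Sauer1972}, at most $\sum_{i\le m}\binom{10m}{i}\le(10e)^m$ sign vectors arise. The same sum counts the points of a Hamming ball of radius $m$. Since $(10e)^{2m}<2^{10m}$, some $\xi$ differs from each assigned vector in more than $m$ entries.

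Suppose that the conclusion fails for this $\xi$. Dividing by $\lambda$, we find $u$ and $y$ with $\|\xi+u+y\|_\infty<1$. Outside the support of $y$, each $u_i$ is then nonzero and has the sign of $-\xi_i$. So $\xi$ differs from the vector assigned to $u$ in at most $m$ entries, a contradiction.
\end{proof}

\begin{lemma}[Normalization]
\label{lem:unit}
Let $\cD^\circ\subseteq\cH$ be a dictionary with closed convex hull $K^\circ$, let $f^\circ\in K^\circ$, and put $\kappa=\sqrt{1-\tau^2}$. In $\cH\oplus\R$ define
\[
\cD=\Big\{\big(\kappa g,\ \pm\sqrt{1-\kappa^2\|g\|^2}\big):g\in\cD^\circ\Big\},\qquad f=(\kappa f^\circ,0).
\]
Then $\cD$ is a dictionary of unit vectors, $f$ lies in its closed convex hull $K$, and $\Lambda(K)\le C_\alpha(1+\Lambda(K^\circ))$. If a $\tau$-weak learner for $(\cD^\circ,f^\circ)$ enforces lower bounds on the errors of least-squares recursions, then a $\tau$-weak learner for $(\cD,f)$ enforces $\kappa$ times those bounds.
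\end{lemma}

\begin{proof}
Averaging the two signs shows that $\kappa K^\circ\times\{0\}\subseteq K\subseteq\kappa K^\circ\times[-1,1]$. This gives $f\in K$, and Lemmas~\ref{lem:sums} and~\ref{lem:balls} give the entropy bound.

Given a residual $(r,r_*)$, pass $r/\kappa$ to the old learner and obtain $g$. Return the lift of $g$ whose last coordinate has the sign of $r_*$. That coordinate has modulus at least $\tau$. The correlation is thus at least $\tau(\kappa\sup_{g'\in\cD^\circ}\ip r{g'}+|r_*|)$, which is at least $\tau$ times the supremum over $\cD$.

Finally, $P_\cH F_t/\kappa$ is a recursion for $(\cD^\circ,f^\circ)$ with the same coefficients, driven by the old learner. Its error is at most $\|f-F_t\|/\kappa$.
\end{proof}

\section{Entropy Calculations}
\label{app:entropy}

The estimates in this appendix are standard, and we include them for completeness. With $s=\frac12+\alpha$, define
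\[
\Lambda(G)=\sup_{\rho>0}\ \rho\,\big(\log\cN(G,\rho)\big)^s .
\]
This functional is monotone under inclusion, and $\Lambda(\delta G)=\delta\Lambda(G)$ for $\delta>0$. We write $C_\alpha$ for constants that depend only on $\alpha$.

\begin{lemma}[Sums]
\label{lem:sums}
Let $(G_i)$ be a finite or countable family of symmetric convex sets, and let $G$ be the closure of the set of finite sums $\sum_ig_i$ with $g_i\in G_i$. Then
\[
\Lambda(G)^{1/(1+s)}\le\sum_i\Lambda(G_i)^{1/(1+s)}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the right side, which we may assume finite. Discard the sets with $\Lambda(G_i)=0$, which equal $\{0\}$. Given $\rho>0$, put $\rho_i=\rho\,\Lambda(G_i)^{1/(1+s)}/Z$. Then $\sum_i\rho_i=\rho$ and
\[
\sum_i\log\cN(G_i,\rho_i)\le\sum_i\big(\Lambda(G_i)/\rho_i\big)^{1/s}=Z\,(Z/\rho)^{1/s}.
\]
So all but finitely many $G_i$ are covered by a single ball of radius $\rho_i$, which by symmetry can be centered at $0$. The sums of the centers form a $\rho$-net of $G$. Hence $\Lambda(G)\le Z^{1+s}$.
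\end{proof}

\begin{lemma}[Balls]
\label{lem:balls}
For all $d\ge1$, $\Lambda(B_2^d)\le C_\alpha d^{\,s}$ and $\Lambda(B_1^d)\le C_\alpha d^{\,\alpha}$.
\end{lemma}

\begin{proof}
Only $\rho<1$ matters. The volume bound $\log\cN(B_2^d,\rho)\le d\log(3/\rho)\le C_\alpha d\rho^{-1/s}$ gives the first claim.

For the second, first let $d^{-1/2}\le\rho<1$ and $l=\lceil\rho^{-2}\rceil$. We use Maurey's argument \citep{Pisier1981}. Each point of $B_1^d$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_d\}$, and the average of $l$ independent copies has mean squared error at most $1/l$. The possible averages therefore form a $\rho$-net. Their number is at most $\binom{2d+l}{l}\le(3e\,d\rho^2)^l$, so
\[
\log\cN(B_1^d,\rho)\le2\rho^{-2}\log(3e\,d\rho^2)\le C_\alpha\,\rho^{-2}(d\rho^2)^{\alpha/s}=C_\alpha\,(d^\alpha/\rho)^{1/s}.
\]
For $\rho<d^{-1/2}$, take a cover at radius $d^{-1/2}$ and refine each ball by the volume bound. This gives
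\[
\log\cN(B_1^d,\rho)\le C_\alpha d+C_\alpha d\,(d^{-1/2}/\rho)^{1/s}\le2C_\alpha\,(d^\alpha/\rho)^{1/s}.\qedhere
\]
\end{proof}

\end{document}
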